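\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{On the autocorrelation modes of structured random networks:\\ exact dimension and identifiability in mean-field theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the structure of a random recurrent network is visible in the autocorrelation functions of its neurons. We consider the stationary mean-field equations of noiseless $\tanh$ networks whose independent, zero-mean connections have a variance profile $g^2$, and their nonzero solutions that decay at long lags. For finitely many cell types we prove that distinct firing-rate autocorrelations are always linearly independent. Two results follow. First, in a strongly connected network with finitely many types, the exact autocorrelation of a single neuron determines the whole matrix of input variances, including its size, up to merging the classes of an equitable partition. No genericity is assumed, and the remaining ambiguity cannot be removed. Second, for every bounded $g$, the dimension spanned by the firing-rate autocorrelation vectors equals the number of distinct autocorrelation functions. Contrary to an earlier prediction, it can exceed the number of unstable modes, and it is infinite for the cascade model. For connected profiles we also show that such solutions exist exactly when the Perron eigenvalue exceeds 1, and that the solutions we construct have low dimension at any fixed precision.
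\end{abstract}

\maketitle

\section{Introduction}

The connections of a large neural circuit cannot usually be measured one by one, but the fluctuations of a single neuron are easy to record. Random network models relate the two. In the homogeneous model of Sompolinsky, Crisanti and Sommers \cite{SCS}, all neurons share one autocorrelation function. When the variance of a connection depends on the cell types or positions of the two neurons, different neurons have different autocorrelations, and one would like to know what these functions say about the connectivity.

Aljadeff, Stern and Sharpee \cite{ASS} and Aljadeff, Renfrew, Vegu\'e and Sharpee \cite{ARVS} proposed a spectral answer. They predicted that the vector of autocorrelations stays in the span of the $K^\star$ eigenvectors of the variance matrix whose eigenvalues have real part above 1. The small remainder seen in simulations was treated in \cite{ARVS} as a finite-size effect. The prediction is hard to check analytically, because the multi-population equations lack the conserved energy that solves the homogeneous model \cite{KS,MCAM}.

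The inverse problem has been studied when many populations are observed. Van Meegen, K\"uhn and Helias \cite{MKH} infer the variances by regression from the spectra of all populations, and note that the answer is unique only if these spectra differ sufficiently. In linearized networks, the matrix of cross-correlations determines the effective connectivity under nondegeneracy conditions \cite{AHD}. For deterministic networks, the weights are determined up to symmetries by the response to all inputs \cite{AS,Fef,VB}.

Here we settle both the dimension and the inverse problem within stationary mean-field theory, the latter for finitely many cell types. The answers depend on a partition of the neurons and not on the spectrum. In particular, one neuron suffices to recover the structure, although no input is applied and no other type is observed.

The network is
\begin{equation}
\dot x_i=-x_i+\sum_{j=1}^N g(z_i,z_j)J^0_{ij}\,\phi(x_j),\qquad \phi=\tanh,
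\end{equation}
where the $J^0_{ij}$ are independent with mean 0 and variance $1/N$. The labels $z_i$ belong to a probability space $Z$, and $g\ge0$ is bounded, measurable and independent of $N$. Define
\begin{equation}
(Mf)_z=\int g^2(z,z')f_{z'}\,dz',\qquad \Gamma=\sup_z\int g^2(z,z')\,dz',
\end{equation}
and let $\Lambda_1=\spr M$ be the spectral radius on $L^2(Z)$. For $D$ cell types with fractions $\alpha_b>0$, $M$ is the matrix $M_{ab}=\alpha_bg_{ab}^2$. We call $g$ \emph{connected} if $M$ is a finite irreducible matrix, or if $g(z,z')>0$ for every $z$ and almost every $z'$.

Let $F(\Delta;q)=\langle\phi(X)\phi(Y)\rangle$, where $X,Y$ are centered and jointly Gaussian with variance $q$ and covariance $\Delta$. The stationary mean-field equations for the autocorrelations $\Delta_z$ of $x$ and $C_z$ of $\phi(x)$ are \cite{ASS,ARVS}
\begin{equation}
\Delta_z-\Delta_z''=(MC)_z,\qquad C_z(\tau)=F(\Delta_z(\tau);q_z),\qquad q_z=\Delta_z(0).
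\label{mf}
\end{equation}
All our results concern Eq.~(\ref{mf}). We call a function \emph{admissible} if it is real, positive definite, twice continuously differentiable, nonzero, and tends to 0 as $\tau\to\infty$. A \emph{fluctuating state} is a solution, measurable in $z$, in which every $\Delta_z$ is admissible. These are the solutions used to describe the chaotic phase.

\begin{theorem}\label{thm:exist}
Let $g$ be connected. A fluctuating state exists if and only if $\Lambda_1>1$. In that case there is one in which every $\Delta_z$ and $C_z$ is a Gaussian mixture $\int_{[0,\infty)}e^{-\lambda\tau^2}\mu(d\lambda)$ with $\mu\ge0$.
\end{theorem}

The central result is that the nonlinearity excludes every linear relation between distinct rate autocorrelations.

\begin{theorem}\label{thm:indep}
Let $\Delta_1,\dots,\Delta_D$ be pairwise distinct admissible functions, and let $C_a=F(\Delta_a;\Delta_a(0))$. Suppose that
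\begin{equation}
\Delta''=A\Delta-WC
\label{sys}
\end{equation}
for some real $D\times D$ matrices $A$ and $W$. If $c,e\in\mathbb R^D$ and $c\cdot C+e\cdot\Delta=0$ on an interval of lags, then $c=0$.
\end{theorem}

A finite measurable partition $Z=\bigcup_iZ_i$ is \emph{equitable} \cite{GR} if $\bar M_{ij}=\int_{Z_j}g^2(z,z')dz'$ is the same for all $z\in Z_i$. These are the partitions that govern synchrony in coupled cell networks \cite{SGP}. Every state of the quotient matrix $\bar M$ lifts to a state of $M$.

A finite matrix has a coarsest equitable partition, because equitable partitions correspond to the $M$-invariant unital subalgebras of $\mathbb R^D$, and these can be intersected. We write $M^{\rm red}$ for the corresponding quotient. Every equitable quotient of $M$ has the same $M^{\rm red}$. We call $M$ \emph{reduced} if $M^{\rm red}=M$, which holds for example when its row sums are distinct.

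\begin{theorem}\label{thm:ident}
Let $M$ and $\tilde M$ be irreducible nonnegative matrices of any finite sizes, each with a fluctuating state. Let $\beta,\tilde\beta$ be nonzero nonnegative vectors. Suppose that on some interval of lags
\begin{equation}
\beta\cdot C=\tilde\beta\cdot\tilde C\qquad\text{or}\qquad\beta\cdot\Delta=\tilde\beta\cdot\tilde\Delta .
\label{obs}
\end{equation}
Then $M^{\rm red}=\tilde M^{\rm red}$ up to relabeling. If both matrices are reduced, then after relabeling $M=\tilde M$ and $\Delta=\tilde\Delta$, and in the first case of Eq.~(\ref{obs}) also $\beta=\tilde\beta$.

Conversely, irreducible matrices with the same $M^{\rm red}$ and with $\Lambda_1>1$ have fluctuating states that consist of the same functions.
\end{theorem}

When $\beta$ has one nonzero entry, the observation is the autocorrelation of one neuron, in unknown units. When $\beta=\alpha$, it is the population average. For reduced matrices the average of $C$ therefore determines both the fractions $\alpha_b$ and the gains $g_{ab}$.

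\begin{theorem}\label{thm:dim}
For every bounded measurable $g$ and every fluctuating state, the dimension of ${\rm span}\{C(\tau):\tau\ge0\}$ equals the number of distinct functions among the $\Delta_z$, where both may be infinite. If this number is finite, the classes of equal functions form an equitable partition, and the span consists of all vectors that are constant on the classes.
\end{theorem}

Section~\ref{sec:exist} proves Theorem~\ref{thm:exist}, Section~\ref{sec:indep} proves Theorem~\ref{thm:indep}, and Section~\ref{sec:struct} derives the other two. Sections~\ref{sec:ring} and \ref{sec:eco} treat the ring and cascade models of \cite{ARVS}. Two technical lemmas are proved in the appendices.

\section{States above the critical point}\label{sec:exist}

\subsection{Preliminaries}

Expanding $\phi$ in Hermite polynomials gives, for $q>0$,
\begin{equation}
F(\Delta;q)=\sum_{j\ \rm odd}a_j(q)^2(\Delta/q)^j,
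\label{herm}
\end{equation}
with $a_j\ne0$ for some $j\ge3$. Hence $F$ is analytic in $\Delta\in(-q,q)$ and strictly convex on $[0,q]$. Gaussian integration by parts gives
\[
F':=\partial_\Delta F=\langle\phi'(X)\phi'(Y)\rangle\in(0,1],\qquad \partial_qF=\langle\phi''(X)\phi(Y)\rangle .
\]
So $F$ is Lipschitz and $F'$ is continuous on the closed cone $|\Delta|\le q$. Both are smooth in its interior.

An admissible function is even. It satisfies $-\Delta''(0)>0$ because it is not constant, and $|\Delta(\tau)|<\Delta(0)$ for $\tau\ne0$ because it is not periodic. Admissible solutions of Eq.~(\ref{sys}) are therefore real analytic on $(0,\infty)$.

We also need the following fact about an operator $Q$ with a bounded nonnegative kernel.
\begin{quote}
($*$) If $f\ge0$ is bounded, $S=\{f>0\}$ has positive measure, and $Qf>f$ on $S$, then $\spr Q>1$.
\end{quote}
Indeed, the restriction $Q_S$ satisfies $Q_S^nf\ge f$, so $\spr Q_S\ge1$. By the Krein--Rutman theorem, the compact positive operator $Q_S$ has a nonnegative left eigenfunction with eigenvalue $\spr Q_S$. Pairing it with $Q_Sf>f$ gives $1<\spr Q_S\le\spr Q$.

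\subsection{Proof of Theorem \ref{thm:exist}}

In a fluctuating state, Eq.~(\ref{mf}) at $\tau=0$ gives $0<q<MC(0)\le\min(Mq,\Gamma)$. By ($*$), $\Lambda_1>1$.

Now suppose that $\Lambda_1>1$. We add weak noise, solve the equation, and then remove the noise.

Let $\mathcal G$ be the cone of Gaussian mixtures. By Bernstein's theorem it consists of the continuous even functions that are completely monotone in $\tau^2$. It is closed under mixtures, products and locally uniform limits. By Eq.~(\ref{herm}), $\Delta_z\in\mathcal G$ implies $C_z\in\mathcal G$. The Green function $\kappa(\tau)=\frac12e^{-|\tau|}$ of $1-\partial_\tau^2$ is a mixture of centered Gaussian densities, so $\kappa\in\mathcal G$ and $\kappa*\mathcal G\subset\mathcal G$.

Let $\mathcal K$ be the set of measurable families $\Delta_z\in\mathcal G$ whose maxima and Lipschitz constants are at most $\Gamma+1$. It is closed and convex in $L^2(dz\,\kappa(\tau)d\tau)$. For $0<\epsilon\le1$ the map
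\begin{equation}
\Delta\mapsto\kappa*MC+\epsilon\kappa
\label{fix}
\end{equation}
sends $\mathcal K$ into itself. It is continuous, since a convergent sequence in $\mathcal K$ has a subsequence that converges locally uniformly in $\tau$ for almost every $z$. It is compact, since weak convergence of $C$ implies bounded pointwise convergence of $\kappa*MC$. Schauder's theorem gives a fixed point $\Delta^\epsilon$, which Eq.~(\ref{fix}) defines at every $z$. By the same compactness, a subsequence converges pointwise as $\epsilon\to0$ to a solution $\Delta\in\mathcal K$ of Eq.~(\ref{mf}).

It remains to show that this solution is nonzero and decays. As in \cite{SCS}, we use the fact that its derivative solves the linearized equation. For $\tau>0$, the bounded function $y=-\partial_\tau\Delta^\epsilon\ge\epsilon\kappa$ satisfies
\[
y-y''=M\big[F'(\Delta^\epsilon;q^\epsilon)\,y\big].
\]
Fix $L>0$ and put $b=F'(\Delta^\epsilon(L);q^\epsilon)$ and $f=\int_0^Ly\sin(\pi\tau/L)\,d\tau$. Convexity gives $F'(\Delta^\epsilon;q^\epsilon)\ge b$ on $(0,L)$. Integrating by parts twice and discarding the boundary term $-\frac\pi L[y(0^+)+y(L)]\le0$, we obtain
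\[
M(bf)\le(1+\pi^2/L^2)f .
\]
Since $f$ lies between two positive constants, $\spr(Mb)\le1+\pi^2/L^2$. The spectral radius is continuous in the Hilbert--Schmidt norm. Letting $\epsilon\to0$ and then $L\to\infty$ gives
\begin{equation}
\spr(Mb_\infty)\le1,\qquad b_\infty=F'(\Delta(\infty);q).
\label{marg}
\end{equation}

If $q=0$ almost everywhere, then $b_\infty=1$ almost everywhere, and Eq.~(\ref{marg}) contradicts $\Lambda_1>1$. Connectedness and $\Delta=\kappa*MC$ now give $q_z>0$ for every $z$.

Finally, $f=\Delta(\infty)$ satisfies $f=MF(f;q)$. Strict convexity gives $M(b_\infty f)>f$ wherever $f>0$. By ($*$) and Eq.~(\ref{marg}), $f$ vanishes almost everywhere, and hence everywhere. \qed

\section{Derivation of linear independence}\label{sec:indep}

Assume the hypotheses of Theorem~\ref{thm:indep}. By analyticity, $R=c\cdot C+e\cdot\Delta$ vanishes for all $\tau>0$. Put
\[
q_a=\Delta_a(0),\qquad p_a=-\Delta_a''(0)>0,\qquad \delta_a=q_a-\Delta_a,\qquad \Psi_a(\delta_a)=F(q_a-\delta_a;q_a).
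\]
Equation~(\ref{sys}) becomes
\begin{equation}
\delta''=\Phi(\delta):=W\Psi(\delta)+A(\delta-q),\qquad\delta(0)=\delta'(0)=0,\qquad\Phi(0)=p.
\label{delta}
\end{equation}

Identifying a network from the poles of $\tanh$ is the strategy of Fefferman \cite{Fef}; see also \cite{VB}. Here the Gaussian average turns all the poles into a single singularity at $\delta=0$, where the Taylor series of $\Psi$ diverges \cite{YSK}. All types reach this singularity at the same lag, so they cannot be separated by its location.

We separate them by the exponentially small terms that appear at imaginary lags. We first show that the relation $R=0$ survives a perturbation by the terms with any one exponent. This step adapts \'Ecalle's idea that the logarithm of a Stokes automorphism is a sum of derivations \cite{Ec,MS}, but uses no result of that theory. We then compare the terms at large order.

\subsection{Complex lags}

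\begin{lemma}\label{lem:jump}
Let $q>0$ and $\Psi(\delta)=F(q-\delta;q)$. For every $\theta<3\pi/2$ there is $r>0$ such that $\Psi$ continues holomorphically to the sector $|\arg\delta|<\theta$, $0<|\delta|<r$ of the Riemann surface of the logarithm. There $\Psi(\delta)=\Psi(0)+O(\delta)$ and $\Psi^{(j)}(\delta)=O(|\delta|^{1-j})$ for $j\ge1$.

For small $\eta$ with $|\arg\eta|<\pi/8$, the two branches $\Psi^\pm(\eta)=\Psi(e^{\pm i\pi}\eta)$ satisfy $\Psi^+-\Psi^-=\sum_{m\ge1}I_m$, where
\begin{equation}
I_m(\eta)=\frac{-4\pi i}{\sqrt{\eta(2q+\eta)}}\sum_{\substack{|l|<m\\ m-l\ {\rm odd}}}\exp\left[-\frac{\pi^2m^2}{4\eta}+\frac{\pi^2l^2}{4(2q+\eta)}\right].
\label{Im}
\end{equation}
\end{lemma}

The proof is a residue calculation, given in Appendix~\ref{app:jump}. We write $I_{a,m}$ for $I_m$ with $q=q_a$.

Let $\Sigma=\{|\arg\tau|<0.7\pi,\ 0<|\tau|<r\}$. Consider holomorphic functions $\delta_a=\frac12p_a\tau^2(1+h_a)$ on $\Sigma$ with $\sup|h_a|\le1/10$. For small $r$ their values lie in a sector covered by Lemma~\ref{lem:jump}. There $\Phi(\delta)=p+O(\tau^2)$ and the derivative of $\Phi$ is bounded. The map
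\[
\delta\mapsto\tau^2\int_0^1(1-x)\,\Phi(\delta(x\tau))\,dx
\]
is therefore a contraction of this set in the norm $\sup|h|$ when $r$ is small. Its fixed point continues the solution of Eq.~(\ref{delta}) to $\Sigma$ and satisfies
\begin{equation}
\delta_a=\tfrac12p_a\tau^2\big(1+O(\tau^2)\big).
\label{small}
\end{equation}
By the identity theorem, $R=0$ on $\Sigma$.

For small $t>0$, the functions $\eta^\pm(t)=-\delta(\pm it)$ solve
\begin{equation}
\eta''=W\Psi^\pm(\eta)-A(\eta+q),\qquad\eta_a\sim\tfrac12p_at^2 .
\label{imag}
\end{equation}

\subsection{Separating the exponentially small terms}

Along these solutions $I_{a,m}$ has size $e^{-\omega_{a,m}/t^2}$ up to a power of $t$, where
\[
\omega_{a,m}=\frac{\pi^2m^2}{2p_a}.
\]
Let $\Omega$ be the set of these exponents. Different types may share an exponent. For $\omega\in\Omega$, let $\sigma_\omega(\eta)$ be the vector whose component $a$ is $I_{a,m}(\eta_a)$ if $\omega=\omega_{a,m}$ for some $m$, and 0 otherwise.

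For a sequence $u=(u_\omega)$ of complex numbers, replace $\Psi^\pm$ in Eq.~(\ref{imag}) by
\begin{equation}
\Psi^u=\Psi^-+\sum_{\omega\in\Omega}u_\omega\sigma_\omega .
\end{equation}
Appendix~\ref{app:est} shows that, for bounded $u$ and small $t$, there is a unique solution $\eta(t;u)$, holomorphic in the $u_\omega$. Define
\[
R(t;u)=c\cdot\Psi^u(\eta)+e\cdot(q+\eta).
\]
The choice $u=0$ gives $\eta^-$, and $u=\mathbf1=(1,1,\dots)$ gives $\eta^+$.

Assign the weight $\omega$ to $\partial_\omega=\partial/\partial u_\omega$, and let weights add under products. Only finitely many monomials have weight below any given bound. Hence
\begin{equation}
\exp\Big(\sum_\omega\partial_\omega\Big)=\sum_wE_w,\qquad E_0=1,
\label{E}
\end{equation}
where $w$ runs over a discrete set and $E_w$ is a polynomial in the $\partial_\omega$, homogeneous of weight $w$.

\begin{lemma}\label{lem:est}
Let $P$ be a polynomial in the $\partial_\omega$, homogeneous of weight $w_0$.

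(a) For each weight $w\ge0$ there is $\gamma>0$ such that, as $t\downarrow0$,
\[
PR(t;\mathbf1)=\sum_{w'\le w}PE_{w'}R(t;0)+O\big(e^{-(w_0+w+\gamma)/t^2}\big).
\]

(b) Let $u=0$ or $u=\mathbf1$. If $PR(t;u)=O(e^{-(w_0+\gamma)/t^2})$ for some $\gamma>0$, then $PR(t;u)=0$ for all small $t$.
\end{lemma}

Part (a) is Taylor's formula, and part (b) follows from the Phragm\'en--Lindel\"of principle. Both are proved in Appendix~\ref{app:est}.

\begin{proposition}\label{prop:der}
For every $\omega\in\Omega$, $\partial_\omega R(t;0)=0$ for all small $t$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of homogeneous $P$ such that $PR(t;0)=0$ for all small $t$. It contains 1.

Take $P\in\mathcal N$ of weight $w_0$. Part (a) with $w=0$, followed by part (b) at $u=\mathbf1$, gives $PR(t;\mathbf1)=0$. Now suppose that $PE_{w'}\in\mathcal N$ for all $w'<w$. Part (a) then gives
\[
PE_wR(t;0)=O\big(e^{-(w_0+w+\gamma)/t^2}\big),
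\]
and part (b) at $u=0$ gives $PE_w\in\mathcal N$. By induction on $w$, the set $\mathcal N$ is closed under multiplication by every $E_w$. It therefore contains all products of the $E_w$.

Take the formal logarithm of Eq.~(\ref{E}) and extract its part of weight $\omega$. This expresses $\partial_\omega$ as a finite linear combination of such products.
\end{proof}

\subsection{Eliminating the response of the network}

Fix $\omega$, and put $y=\partial_\omega\eta(t;0)$ and $s=\sigma_\omega(\eta^-(t))$. Let $V$ be the diagonal matrix with entries $(\Psi_a^-)'(\eta_a^-)$. The variational equation and Proposition~\ref{prop:der} read
\begin{equation}
y''=(WV-A)y+Ws,\qquad (Vc+e)\cdot y+c\cdot s=0.
\label{lin}
\end{equation}
Differentiate the second identity $j$ times, using the first to remove $y''$. The result has the form
\[
r_j\cdot(y,y')+c\cdot s^{(j)}+\sum_{i<j}b_{ji}\cdot s^{(i)}=0 .
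\]
The vectors $r_j$ and $b_{ji}$ are holomorphic functions of $\tau=-it$ on all of $\Sigma$, and they do not depend on $\omega$.

The $2D+1$ vectors $r_0,\dots,r_{2D}$ have $2D$ components. So there is a relation $\sum_{j\le n}\ell_jr_j=0$ with $\ell_j$ holomorphic on $\Sigma$ and $\ell_n\not\equiv0$. Combining the identities with these coefficients removes $y$:
\begin{equation}
\sum_aL_as_a=0\qquad\text{for every }\omega\in\Omega .
\label{elim}
\end{equation}
Here $L_a=c_a\ell_n\partial_t^n+\cdots$ is a linear differential operator of order at most $n$, with holomorphic coefficients that do not depend on $\omega$. In particular, $L_a\ne0$ whenever $c_a\ne0$.

By Eq.~(\ref{Im}), each $s_a$ is holomorphic on $\Sigma$. Equation~(\ref{elim}) therefore holds at small real lags as well. There, for $\omega=\omega_{a,m}$ and up to a fixed nonzero factor,
\begin{equation}
s_a=\frac1{\sqrt{q_a^2-\Delta_a^2}}\sum_{\substack{|l|<m\\ m-l\ {\rm odd}}}\exp\left[\frac{\pi^2m^2}{4(q_a-\Delta_a)}+\frac{\pi^2l^2}{4(q_a+\Delta_a)}\right].
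\label{sreal}
\end{equation}

\subsection{Large orders and the proof of Theorem \ref{thm:indep}}

Suppose that $c_{a_0}\ne0$. Let $S$ be the set of types for which $\sqrt{p_a/p_{a_0}}$ is rational. Choose $p_*>0$ and positive integers $n_a$ such that $p_a=n_a^2p_*$ for $a\in S$.

For a positive integer $k$, take $\omega=\pi^2k^2/(2p_*)$. Exactly the types in $S$ contribute to Eq.~(\ref{elim}), with $m=n_ak$. The largest terms of Eq.~(\ref{sreal}) have $l=\pm(m-1)$. Their exponent is $k^2X_a-kY_a$ plus a function independent of $k$, where
\begin{equation}
X_a=\frac{\pi^2n_a^2q_a}{2(q_a^2-\Delta_a^2)},\qquad Y_a=\frac{\pi^2n_a}{2(q_a+\Delta_a)} .
\end{equation}

The functions $Y_a$, $a\in S$, are pairwise distinct. To see this, suppose that $(q_a+\Delta_a)/n_a=(q_b+\Delta_b)/n_b$. The second derivatives at 0 give $p_a/n_a=p_b/n_b$, that is, $n_a=n_b$. The values at 0 then give $q_a=q_b$. Hence $\Delta_a=\Delta_b$, and $a=b$.

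Let $S'$ be the set of $a\in S$ with $L_a\ne0$. It contains $a_0$. Let $d_a$ be the order of $L_a$. By analyticity we can fix a small real lag at which, for $a\in S'$, the numbers $Y_a$ are distinct, and neither $X_a'$ nor the leading coefficient of $L_a$ vanishes.

At this lag, the terms of Eq.~(\ref{sreal}) with $|l|\le m-3$ are smaller than the largest ones by a factor exponentially small in $k$. Summing them and differentiating costs only powers of $k$. Therefore, as $k\to\infty$,
\[
L_as_a=\big(K_a+o(1)\big)\,k^{2d_a}\,e^{k^2X_a-kY_a},\qquad K_a\ne0,\qquad a\in S'.
\]
Among the types in $S'$ with the largest $X_a$, exactly one has the smallest $Y_a$. Its term dominates all the others, which contradicts Eq.~(\ref{elim}). Hence $c=0$. \qed

\section{Autocorrelation modes and network structure}\label{sec:struct}

\subsection{Finite number of cell types}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
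Let $\mathcal F$ and $\tilde{\mathcal F}$ be the sets of distinct functions among the $\Delta_a$ and the $\tilde\Delta_b$. Write $C_f=F(f;f(0))$. Each $f\in\mathcal F\cup\tilde{\mathcal F}$ obeys an equation from one of the networks, so these functions together solve a system of the form (\ref{sys}). By Theorem~\ref{thm:indep}, all the $C_f$ are linearly independent.

It follows that the expansion
\begin{equation}
f-f''=\sum_{h}\bar M_{fh}\,C_h
\label{expand}
\end{equation}
is unique. For every type $a$ with $\Delta_a=f$, its coefficients are $\bar M_{fh}=\sum_{b:\Delta_b=h}M_{ab}$. So the classes of equal functions form an equitable partition of the first network, with quotient $\bar M$ restricted to $\mathcal F$. The same holds for the second network and $\tilde{\mathcal F}$.

Applying $1-\partial_\tau^2$ turns the second case of Eq.~(\ref{obs}) into the first, with the nonzero nonnegative weights $M^\top\beta$ and $\tilde M^\top\tilde\beta$. In the first case, independence shows that each function receives the same total weight on both sides. Hence $\mathcal F\cap\tilde{\mathcal F}$ is not empty.

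If $f$ belongs to both sets, uniqueness of Eq.~(\ref{expand}) shows that so does every $h$ with $\bar M_{fh}>0$. Irreducibility now gives $\mathcal F=\tilde{\mathcal F}$. The two matrices thus have a common equitable quotient, and therefore the same reduced matrix. If they are reduced, all classes are single types, and the remaining assertions follow.

For the converse, $M^{\rm red}$ is irreducible. Its positive eigenvector lifts to one of $M$, so it has the same $\Lambda_1$. Theorem~\ref{thm:exist} gives it a fluctuating state, which lifts to both networks.
\end{proof}

The argument also recovers unknown time constants $\theta_a>0$, for which $\Delta_a-\theta_a^2\Delta_a''=(MC)_a$. If a function $f$ has two such descriptions, then $(\theta^{-2}-\tilde\theta^{-2})f$ is a linear combination of the $C_h$. Theorem~\ref{thm:indep}, now with the term $e\cdot\Delta$, forces this combination to vanish. So the time constants and the coefficients agree.

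If the number of types is bounded in advance, finitely many values of the autocorrelation suffice. The count follows an argument of Sontag \cite{Son}.

\begin{proposition}\label{prop:lags}
Fix $D$ and let $n=2D(D+1)+1$. Almost every $(\tau_1,\dots,\tau_n)\in(0,\infty)^n$ has the following property. For any two fluctuating states of networks with at most $D$ types, if $\Delta_a(\tau_i)=\tilde\Delta_b(\tau_i)$ for all $i$, then $\Delta_a=\tilde\Delta_b$. For irreducible matrices, Theorem~\ref{thm:ident} then applies.
\end{proposition}

\begin{proof}
By splitting and relabeling types, we may assume that both networks have $D$ types and that $a=b=1$. A state is determined by $\vartheta=(M,q)\in\mathbb R^{D(D+1)}$, because Eq.~(\ref{mf}) is a Lipschitz initial value problem. On the set of parameters of fluctuating states, $\Delta$ and $\Delta'$ are locally Lipschitz in $(\tau,\vartheta)$ by Gronwall's inequality. For $\tau>0$ the equation gives the same for all higher derivatives.

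Put $H=\Delta_1(\tau;\vartheta)-\Delta_1(\tau;\tilde\vartheta)$. If $H$ is not identically zero in $\tau$, then by analyticity each of its positive zeros satisfies $\partial_\tau^jH=0\ne\partial_\tau^{j+1}H$ for some $j$. On the set defined by these two conditions, $\tau$ is locally a Lipschitz function of $(\vartheta,\tilde\vartheta)$. The exceptional $n$-tuples are therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{n-1}$, and have measure zero.
\end{proof}

\subsection{General gain functions}

A continuum of neurons does not give a finite system. However, a finite dimensional span does, at the price of coefficients of both signs. This is why Theorem~\ref{thm:indep} allows an arbitrary real $W$.

\begin{proof}[Proof of Theorem \ref{thm:dim}]
The span of the vectors $C(\tau)$ has the same dimension as the span of the functions $C_z$. If it is infinite, there are infinitely many distinct $\Delta_z$.

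Otherwise, choose a basis $C_{z_1},\dots,C_{z_d}$ and write $C_z=\sum_jv_j(z)C_{z_j}$. Each $v_j$ is a linear combination of finitely many vectors $C(\tau)$, so it is bounded and measurable. For any $z_0\in Z$,
\[
\Delta_{z_i}-\Delta_{z_i}''=\sum_{j=1}^d(Mv_j)_{z_i}\,C_{z_j},\qquad i=0,\dots,d .
\]
This is a system of the form (\ref{sys}), and its $d+1$ rate autocorrelations are linearly dependent. By Theorem~\ref{thm:indep}, $\Delta_{z_0}$ must equal one of $\Delta_{z_1},\dots,\Delta_{z_d}$.

There are thus exactly $d$ distinct functions, and the $v_j$ are the indicators of their classes. The coefficients $(Mv_j)_z$ are determined by $\Delta_z$, so the partition is equitable. The span has dimension $d$ and lies in the span of the $v_j$, so the two coincide.
\end{proof}

In particular, the dimension is infinite whenever the row sum $\int g^2(z,z')dz'$ takes infinitely many values. Null sets do not account for this. If the span has finite dimension in $L^2(Z)$, we can delete one null set for each rational lag to make it finite dimensional pointwise. The theorem then shows that the row sum takes finitely many values outside a null set.

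For finite $M$, the identities $\Delta=\kappa*MC$ and $MC=\Delta-\Delta''$ show that the span of the $\Delta(\tau)$ is the image under $M$ of the span of the $C(\tau)$. For example,
\[
M=\begin{pmatrix}2&1\\1&1\end{pmatrix}
\]
has eigenvalues $(3\pm\sqrt5)/2$, so $K^\star=1$. It is invertible and its row sums differ. In every fluctuating state, both $C(\tau)$ and $\Delta(\tau)$ therefore span $\mathbb R^2$. The component outside the predicted subspace is present in the mean-field equations themselves.

\subsection{Finite precision}

A large exact dimension is compatible with the few principal components seen in simulations \cite{ARVS}.

\begin{proposition}\label{prop:approx}
Consider a Gaussian mixture state as in Theorem~\ref{thm:exist}, and let $0<\epsilon<1\le T$. There is a subspace of dimension at most
\[
1+\big\lceil\log_2(2/\epsilon)\big\rceil\,\big\lceil\log_2\big(T\sqrt{\Gamma/\epsilon}\big)\big\rceil
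\]
that approximates every vector $C(\tau)$, $0\le\tau\le T$, within $\epsilon$ in each coordinate.
\end{proposition}

\begin{proof}
Since $F'\le1$ and $-\Delta_z''(0)\le\Gamma$, we have $0\le C_z(0)-C_z(\tau)\le\Gamma\tau^2/2$. So the single vector $C(0)$ suffices for $\tau\le\sqrt{\epsilon/\Gamma}$.

Cover the remaining lags by dyadic intervals $[x,2x]$. A Gaussian mixture $C_z$ is holomorphic and bounded by 1 on $|\arg\tau|<\pi/4$. This sector contains the disk of radius $x$ centered at $3x/2$. The first $j$ terms of the Taylor series at the center therefore have error at most $2^{1-j}$ on $[x,2x]$. Take $j=\lceil\log_2(2/\epsilon)\rceil$, and use the Taylor coefficients as spanning vectors.
\end{proof}

The bound depends on $g$ only through $\Gamma$. It involves neither the number of types nor $K^\star$.

\section{An example on the ring}\label{sec:ring}

Suppose that $g$ depends only on the displacement between two neurons on a ring or a torus, and that $\Lambda_1>1$. All row sums equal $\Lambda_1$, so the partition with one class is equitable. The homogeneous state with gain $\sqrt{\Lambda_1}$ is then a fluctuating state of the structured network.

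This state has dimension one, however many Fourier modes have eigenvalue above 1. Its autocorrelations contain no information about the range of the connections. This is the kind of ambiguity described in Theorem~\ref{thm:ident}. We do not claim that the uniform state is the only one.

Now multiply $g(z,z')$ by a positive, continuous, nonconstant function of $z$, as close to 1 as we like. The row sums then fill an interval. By Theorem~\ref{thm:dim}, every fluctuating state of the modified network has infinite dimension.

\section{An example with cascade structure}\label{sec:eco}

The cascade profile of \cite{ARVS} has $Z=(0,1]$, with $g=g_a$ for $z>z'$ and $g=g_b$ for $z<z'$. Take $g_a\ne g_b$, both positive. It is shown there that
\[
\Lambda_1=\frac{g_a^2-g_b^2}{\log(g_a^2/g_b^2)} .
\]
By Theorem~\ref{thm:exist}, the $\tanh$ network with this profile has a fluctuating state exactly when this number exceeds 1. The number $K^\star$ is finite, because $M$ is compact.

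The row sum $g_a^2z+g_b^2(1-z)$ is strictly monotone. In every fluctuating state, the vectors $C(\tau)$ therefore span an infinite dimensional subspace of $L^2$. Moreover, $\partial_z(Mf)=(g_a^2-g_b^2)f$, so $M$ is injective. Since $MC=\Delta-\Delta''$, the vectors $\Delta(\tau)$ also span an infinite dimensional space. Both statements hold arbitrarily close to the critical point.

\section{Discussion and conclusions}

For strongly connected networks with finitely many types, we have determined exactly what a mean-field autocorrelation reveals about the gain structure. It fixes the reduced variance matrix, and matrices with the same reduction can produce the same functions. Types that the observed neuron does not contact directly are recovered along with the others. For a general gain function, the number of autocorrelation modes is the number of functionally distinct classes of neurons, which the unstable eigenvalues do not bound.

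The results also clarify the regression method of \cite{MKH}. For noiseless $\tanh$ networks and exact data, its linear system is degenerate only when two populations have identical autocorrelations. This in turn requires a nontrivial equitable partition.

Theorem~\ref{thm:ident} and Proposition~\ref{prop:lags} concern exact data. Proposition~\ref{prop:approx} suggests that recovery becomes very ill conditioned as the number of types grows, and we give no stability estimate. The proof of independence uses the poles of $\tanh$ and the absence of white noise. We have not addressed whether fluctuating states are unique or stable, or whether finite networks approach them at long times. Theorems~\ref{thm:ident} and \ref{thm:dim} hold for every such state, so they do not depend on which one is selected. Whether one neuron can determine a gain function with a continuum of types remains open.

\appendix

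\section{The Gaussian average at complex covariance}\label{app:jump}

Here we prove Lemma~\ref{lem:jump}. Let $X,Y$ have variance $q$ and covariance $q-\delta$. Then $(X+Y)/2$ and $\xi=(X-Y)/2$ are independent, with variances $v=q-\delta/2$ and $\delta/2$. We use the identity
\[
\tanh X\tanh Y=1-\coth(2\xi)\,(\tanh X-\tanh Y).
\]
Averaging over $(X+Y)/2$ gives $B(\xi,v)=1-2\coth(2\xi)\,U(\xi,v)$, where
\[
U(\xi,v)=\frac1{\sqrt{2\pi v}}\int_{\mathbb R}e^{-(x-\xi)^2/(2v)}\tanh x\,dx .
\]
For $v$ in a small complex disk about $q$, the function $U$ is holomorphic in $v$, odd and entire in $\xi$, and $O(e^{K|\xi|^2})$ for some constant $K$. So $B$ is even in $\xi$. Its only singularities are simple poles at $\xi=i\pi m/2$, $m\ne0$, with residues $-U(i\pi m/2,v)$.

For small $\delta>0$ and $\varphi=0$,
\begin{equation}
\Psi(\delta)=\frac2{\sqrt{\pi\delta}}\int_0^{e^{i\varphi}\infty}e^{-\xi^2/\delta}B(\xi,q-\delta/2)\,d\xi .
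\label{ray}
\end{equation}
For any $|\varphi|<\pi/2$ and $\epsilon>0$, this integral converges for small $\delta$ with $|\arg\delta-2\varphi|\le\pi/2-\epsilon$. By Cauchy's theorem, overlapping choices agree. Finitely many values of $\varphi$ therefore give the stated continuation.

On each ray, $B(\xi,v)=B(0,v)+O(|\xi|^2e^{K|\xi|^2})$. Hence $\Psi(\delta)=\Psi(0)+O(\delta)$. Cauchy's estimates in a slightly larger sector give the bounds on the derivatives.

To compute the jump, put $\delta=e^{\pm i\pi}\eta$ and $\varphi=\pm3\pi/8$, so that $2v=2q+\eta$. In $\Psi^-$ substitute $\xi\to-\xi$. Both branches then have the prefactor $2/(i\sqrt{\pi\eta})$ and the integrand $e^{\xi^2/\eta}B$. The ray has argument $3\pi/8$ for $\Psi^+$ and $5\pi/8$ for $\Psi^-$. Close the contour with arcs of radius $(2n+1)\pi/4$, on which $\coth2\xi$ is bounded. This gives
\begin{equation}
\Psi^+-\Psi^-=-4\sqrt{\frac\pi\eta}\sum_{m\ge1}e^{-\pi^2m^2/(4\eta)}\,U(i\pi m/2,v).
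\label{res}
\end{equation}

In $U(i\pi m/2,v)$, shift the contour to ${\rm Im}\,x=\pi m/2$. The integrand on that line is odd in ${\rm Re}\,x$, so its principal value integral vanishes. The poles of $\tanh$ at $x=i\pi j/2$, with $j$ odd and $0<j\le m$, have residue 1. A pole on the line contributes half its residue. Setting $l=\pm(m-j)$, we find
\[
U(i\pi m/2,v)=\frac{\pi i}{\sqrt{2\pi v}}\sum_{\substack{|l|<m\\ m-l\ {\rm odd}}}e^{\pi^2l^2/(8v)} .
\]
Substitution in Eq.~(\ref{res}) gives Eq.~(\ref{Im}). \qed

\section{Estimates for the deformed equation}\label{app:est}

Here we construct $\eta(t;u)$ and prove Lemma~\ref{lem:est}. Let $\mathcal Jf(t)=\int_0^tf$. The deformed equation is
\begin{equation}
\eta=\mathcal J^2\big[W\Psi^u(\eta)-A(\eta+q)\big].
\label{volt}
\end{equation}
For a finitely supported multi-index $\mathbf n$, write $|\mathbf n|=\sum_\omega n_\omega\omega$ for its weight.

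\subsection{Real $t$ and part (a)}

Fix $0<\epsilon\le1/10$, and let $\eta_a=\frac12p_at^2(1+h_a)$ with $|h_a|\le\epsilon$. Then ${\rm Re}\,(1+h_a)^{-1}\ge1-\epsilon$. Since $\omega_{a,m}$ is proportional to $m^2$, Eq.~(\ref{Im}) gives
\[
|I_{a,m}(\eta_a)|+|I'_{a,m}(\eta_a)|\le Km^3t^{-5}e^{Km^2}e^{-(1-\epsilon)\omega_{a,m}/t^2}\le e^{-(1-2\epsilon)\omega_{a,m}/t^2}
\]
for small $t$, uniformly in $m$.

Let $t_0$ be small, and let $u$ range over the polydisk
\begin{equation}
|u_\omega|\le e^{(1-3\epsilon)\omega/t_0^2}.
\label{poly}
\end{equation}
For $t\le t_0$, the perturbation $\sum_\omega u_\omega\sigma_\omega$ and its derivative are bounded by $\sum_\omega e^{-\epsilon\omega/t_0^2}$, which tends to 0 with $t_0$. So the right side of Eq.~(\ref{volt}) is a contraction of the set $\sup_{t\le t_0}|h|\le\epsilon$, uniformly in $u$. This defines $\eta(t;u)$. By uniqueness, it does not depend on $\epsilon$ or $t_0$.

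The Picard iterates converge uniformly. Hence $R(t_0;u)$ is holomorphic in any finite set of the variables $u_\omega$, and it is bounded on the polydisk by a constant independent of $t_0$. It is also the uniform limit of its truncations, in which $u_\omega$ is set to 0 for large $\omega$. Applying Cauchy's estimates on the polydisk (\ref{poly}) with $t_0=t$, we get
\[
|\partial^{\mathbf n}R(t;0)|\le K\,\mathbf n!\,e^{-(1-3\epsilon)|\mathbf n|/t^2}.
\]

For each $\mathbf n$,
\[
\sum_{\mathbf k}\frac{(\mathbf n+\mathbf k)!}{\mathbf k!}\,e^{-|\mathbf k|}=\mathbf n!\prod_\omega(1-e^{-\omega})^{-n_\omega-1}<\infty .
\]
For small $t$, Taylor's formula for the truncations therefore passes to the limit:
\[
\partial^{\mathbf n}R(t;\mathbf1)=\sum_{\mathbf k}\frac1{\mathbf k!}\,\partial^{\mathbf n+\mathbf k}R(t;0).
\]
The terms with $|\mathbf k|=w'$ add up to $\partial^{\mathbf n}E_{w'}R(t;0)$. If $w^+$ is the smallest weight above $w$, the terms with $|\mathbf k|>w$ add up to
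\[
O\big(e^{-(1-3\epsilon)(|\mathbf n|+w^+)/t^2}\big).
\]
Choosing $\epsilon$ so that $(1-3\epsilon)(w_0+w^+)>w_0+w$ proves (a).

\subsection{Complex $t$ and part (b)}

First take $u=0$. Put $\zeta=t^{-2}$ and
\[
S_\rho=\{\zeta:\ -3\pi/4<\arg(\zeta-\rho)<\pi/3\}.
\]
This sector has opening greater than $\pi$ and is preserved by translations to the right. On it, $|\zeta|\ge\rho/\sqrt2$, and $\tau=-it$ has argument in $(-2\pi/3,-\pi/8)$. For large $\rho$, the function $\eta^-$ is therefore defined on $S_\rho$.

Let $\mathcal E_w$ be the space of functions that are holomorphic on some $S_\rho$ and are $O(|\zeta|^\nu e^{-w\,{\rm Re}\,\zeta})$ there, for some $\nu$. Then $\mathcal E_w\mathcal E_{w'}\subset\mathcal E_{w+w'}$. By Lemma~\ref{lem:jump}, $\Psi^-$ and all its derivatives, evaluated at $\eta^-$, lie in $\mathcal E_0$, and the first derivative $V$ is bounded. By Eq.~(\ref{small}),
\[
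\frac{\pi^2m^2}{4\eta^-_a}=\omega_{a,m}\zeta+O(1)
\]
for each fixed $m$. So $\sigma_\omega$ and all its derivatives, evaluated at $\eta^-$, lie in $\mathcal E_\omega$.

For $w>0$, the operator $\mathcal J$ extends to $\mathcal E_w$ by
\[
\mathcal Jf(\zeta)=\frac12\int_0^\infty f(\zeta+x)\,(\zeta+x)^{-3/2}\,dx .
\]
Take $\nu\ge2$ and use the norm $\sup_{S_\rho}|f|\,|\zeta|^{-\nu}e^{w\,{\rm Re}\,\zeta}$. Since $|\zeta+x|\le|\zeta|(1+x)$ for $|\zeta|\ge1$, the operator norm of $\mathcal J$ is $O(\rho^{-3/2})$.

We claim that $y=\partial^{\mathbf n}\eta(\cdot\,;0)$ extends to an element of $\mathcal E_{|\mathbf n|}$ for every $\mathbf n\ne0$. Differentiating Eq.~(\ref{volt}) gives
\begin{equation}
y=\mathcal J^2\big[(WV-A)y+Wb\big].
\label{var}
\end{equation}
By the chain rule, $b$ is a finite sum of products. Each product contains a derivative of $\Psi^-$, or some $\sigma_\omega$ or a derivative of it, together with $u$-derivatives of $\eta$ of lower order. The weights of the factors add up to $|\mathbf n|$. By induction on the order, $b\in\mathcal E_{|\mathbf n|}$.

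For large $\rho$, the Neumann series solves Eq.~(\ref{var}) in $\mathcal E_{|\mathbf n|}$. For small real $t$ this solution equals $y$, because a Volterra equation with bounded kernel has only one bounded solution. This proves the claim. Since $\partial^{\mathbf n}R=c\cdot(Vy+b)+e\cdot y$, and $R\in\mathcal E_0$, we conclude that $PR(\cdot\,;0)\in\mathcal E_{w_0}$.

Under the hypothesis of (b), the function $\zeta^{-\nu}e^{w_0\zeta}PR$ is bounded on $S_\rho$ for suitable $\nu$ and $\rho$, and decays exponentially along the real axis. That axis divides $S_\rho$ into two sectors of opening less than $\pi$. The Phragm\'en--Lindel\"of principle, applied in each, gives uniform exponential decay on every smaller closed subsector of $S_\rho$. One such subsector is a half-plane. A holomorphic function that decays exponentially in $|\zeta|$ throughout a closed half-plane vanishes identically. This proves (b) for $u=0$.

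For $u=\mathbf1$, write $\Psi^u=\Psi^++\sum_\omega(u_\omega-1)\sigma_\omega$. The same argument applies to $\eta^+$, with $\tau=it$ and with $S_\rho$ replaced by its complex conjugate. \qed

\end{document}
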